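# Efficient Estimation of Multivariate Distributions with Given Marginals: A Theory for Every Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of a joint distribution function from $n$ independent observations is studied when the marginals are known and continuous and nothing is assumed about the copula. A one-pass random rule discards a small fraction of the sample. The estimator is the usual rank-based copula of the remaining points, or its Bernstein polynomial of high order, so it has exactly the given marginals. In fixed dimension its bias is of order $1/n$ up to logarithms, uniformly over all copulas. No copula-valued estimator has worst-case bias of smaller order than $1/n$, or than $(n\log n)^{-1/2}$ if the marginals are unknown. When the discarded fraction tends to zero slowly, the estimator is asymptotically Gaussian and semiparametrically efficient at every copula, singular ones included. It is also asymptotically minimax for squared $L_2$ and squared uniform loss, and it has a multiplier bootstrap that is consistent uniformly over all copulas.

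**Keywords:** Bernstein Polynomial, Copula, Given Marginals, Semiparametric Efficiency, Thinning.

**JEL Classification:** C13, C14.

## 1 Introduction

The estimation of a joint distribution with given marginals goes back to Deming and Stephan (1940). For a fixed contingency table with positive cells, efficient estimators are classical (e.g. Ireland and Kullback, 1968). Bickel et al. (1991) treated general bivariate distributions which dominate a positive multiple of the product of their marginals. They showed that the efficient variance for estimating $Ef(X_1,X_2)$ is the variance left after regressing $f$ on all sums $a_1(X_1)+a_2(X_2)$. Peng and Schick (2002) gave a least squares construction under a condition of the same kind. More recent work studies iterative proportional fitting on finite partitions (Albertus and Berthet, 2019; Liu et al., 2024). The domination condition excludes many standard copulas, including the Clayton copula.

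Sancetta (2003) approached the problem by smoothing the empirical distribution of the transformed data with the Bernstein operator; see also Sancetta and Satchell (2004). That paper looks for an estimator which respects the marginals, has small bias and has a Gaussian limit. The standard estimators do not deliver these together.

If the data are transformed by the true marginals, the empirical distribution is unbiased and asymptotically Gaussian. However, its marginals are wrong, and it is often less accurate than the estimator based on ranks (Genest and Segers, 2010). Ranks give a genuine copula (e.g. Segers et al., 2017). Their Gaussian limit theory relies on continuous partial derivatives (Segers, 2012) and can fail without them (Bücher et al., 2014).

The aim of this paper is to find one estimator that has all three properties and is efficient, whatever the copula. We use the given marginals only to decide which observations to keep. Going through the sample once, we discard a point with slightly higher probability when its coordinates fall in intervals that are already too full. We then compute the usual rank estimator from the retained points.

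The main contribution is the analysis of this estimator for independent observations with known continuous marginals. In fixed dimension, and with a slowly vanishing fraction discarded, we prove the following without any condition on the copula.

* The bias is of order $1/n$ up to logarithms, uniformly. This is optimal up to logarithms among estimators with the given marginals.
* The root mean square error is bounded in finite samples by the error of an additive regression, plus a term of order $1/n$, up to logarithms, times the variation of the regression function. The second term is also optimal up to logarithms.
* The variance of Bickel et al. is the information bound at every copula. The estimator attains it as a process and is asymptotically minimax over the class of all copulas.

For a single functional, the efficient variance alone can be reached by regression adjustment with sample splitting; compare Portier and Segers (2019). The difficulty is to reach it with a probability distribution that has the right marginals, while controlling the error uniformly. The intuition is that our rule is linear in the accumulated marginal errors. These errors therefore have mean exactly zero, so the thinning introduces no bias. At the same time they shrink from order $n^{-1/2}$ to nearly $n^{-1}$, and passing to ranks then costs almost nothing.

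Several ideas come from elsewhere. The feedback rule and its exponential bound adapt the self-balancing walk of Alweiss et al. (2021), which also underlies kernel thinning (Dwivedi and Mackey, 2024). Dwivedi et al. (2019) use online thinning with Haar functions to reduce discrepancy when the whole sampling distribution is known. A ridge regression bound for the variance of a balanced design appears in Harshaw et al. (2024), and a related predictable linear recursion appears in Deshpande et al. (2018). Under independence, the removal of the additive part is Stein's (1987) theorem for Latin hypercube sampling. The existing version for dependent variables is based on ranks (Packham and Schmidt, 2010).

Section 2 fixes notation. Section 3 studies the thinning rule for an arbitrary distribution. Section 4 states the results for copulas, including the lower bounds, and Section 5 gives examples. All proofs are in Section 6, and Section 7 concludes.

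## 2 Copulas, the Bernstein Operator and Additive Functions

Let $k\ge2$. Known continuous marginals can be transformed to uniform ones, so the unknown is a copula $C$ on $[0,1]^k$. We use the same letter for its probability measure. Write $1_u$ for the indicator of the box $[0,u]$. Uniform marginals imply

$$|C(u)-C(v)|\le\int|1_u-1_v|\,dC\le|u-v|_1. \tag{1}$$

The copulas form a compact subset of $\mathbb B$, the space of continuous functions on $[0,1]^k$ with the uniform norm.

The Bernstein operator of order $m$ is $(B_mC)(u)=E\,C(b_1/m,\dots,b_k/m)$, where the $b_j$ are independent binomial $(m,u_j)$ variables. It maps copulas to copulas, and by (1),

$$\|B_mC-C\|_\infty\le \frac{k}{2\sqrt m}. \tag{2}$$

The order $m^{-1/2}$ is attained by $\min(u_1,u_2)$ at $(1/2,1/2)$. Hence the order $k/m$ stated in Theorem 1 of Sancetta (2003) requires smoothness.

A function is *additive* if $a(u)=\sum_ja_j(u_j)$. Its variation is

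$$V(a)=\sum_{j=1}^k\big\{\sup|a_j|+\mathrm{TV}(a_j)\big\},$$

where TV denotes total variation. Let $\mathcal A_C$ be the closure in $L_2(C)$ of the additive functions with Lipschitz components. It contains every additive function with square integrable components. For $f\in L_2(C)$, let $\tilde f$ be $f$ minus its projection on $\mathcal A_C$. Let $\mathbb Z_C$ be the centred Gaussian process with

$$E\,\mathbb Z_C(u)\mathbb Z_C(v)=\int\tilde 1_u\tilde 1_v\,dC .$$

**Notation.** We write $Pf=\int f\,dP$ and $\|f\|_P^2=Pf^2$. For a random variable, $\|Y\|_p=(E|Y|^p)^{1/p}$. The Euclidean norm is $|\cdot|$. The letters $K$ and $\kappa$ denote positive absolute constants, and $K_p$ depends only on $p$. Their values may change from line to line.

## 3 The Thinned Sample

Let $X_1,\dots,X_n$, $n\ge2$, be independent with law $P$ on any measurable space. Let $\phi$ be a measurable map into $\mathbb R^d$ with $|\phi|\le M$, whose mean $P\phi$ is known. Choose $0<\varepsilon\le1$ and put

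$$\eta=\frac{\varepsilon^2}{20\log n},\qquad \gamma=\frac{\eta}{M^2}.$$

**Definition 1.** *Set $S_0=0$. For $i=1,\dots,n$, let $\lambda_i(x)=\gamma\langle S_{i-1},\phi(x)\rangle$.*

* *If $|\lambda_i(X_i)|\le\varepsilon$, retain $X_i$ with probability $\{1-\lambda_i(X_i)\}/(1+\varepsilon)$. Put $w_i=1+\varepsilon$ if it is retained and $w_i=0$ otherwise.*
* *If $|\lambda_i(X_i)|>\varepsilon$, call the step exceptional and put $w_i=1-\lambda_i(X_i)$.*

*In both cases set $S_i=S_{i-1}+w_i\phi(X_i)-P\phi$. Finally, let $\hat Pf=n^{-1}\sum_iw_if(X_i)$.*

Exceptional steps are very rare. They are included so that the conditional mean of $w_i$ is always exactly $1-\lambda_i(X_i)$.

**Theorem 1.** *The following hold for every $P$.*

*i. Some step is exceptional with probability at most $2n^{-4}$. For every $\theta\in\mathbb R^d$,*

$$E\langle\theta,S_n\rangle^2\le\frac{2|\theta|^2}{\gamma},\qquad \Pr\Big\{|\langle\theta,S_n\rangle|>|\theta|\sqrt{20\log n/\gamma}\Big\}\le2n^{-5}.$$

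*ii. For every $f\in L_2(P)$, $E\hat Pf=Pf$ and*

$$\mathrm{var}(\hat Pf)\le\frac{1+4\varepsilon}{n}\min_{\theta}\Big\{\|f-\langle\theta,\phi\rangle\|_P^2+\frac{|\theta|^2}{n\gamma}\Big\}.$$

*iii. If $g\in L_2(P)$ and $P(g\phi)=0$, then*

$$E\Big(\hat Pg-\frac1n\sum_ig(X_i)\Big)^2\le\frac{3\varepsilon\|g\|_P^2}{n}.$$

*iv. For bounded $f$ and $p\ge2$,*

$$\|\sqrt n(\hat Pf-Pf)\|_p\le K_p\big(\|f\|_P+n^{-1/2}\|f\|_\infty\big).$$

The weights do not depend on $f$, yet by part ii they act as a ridge regression adjustment for every $f$ at once. No lower bound on the eigenvalues of $P\phi\phi^{\top}$ is used. This is why no condition on the copula will be needed.

## 4 The Thinned Bernstein Copula

**Condition 1.** *$U_1,\dots,U_n$, $n\ge2$, are independent with a common copula $C$ as their law. The copula is arbitrary.*

Let $L=\lceil\log_2n\rceil$ and $N=2^L$. Take as coordinates of $\phi$ the indicators $1\{u_j\in I\}$, where $j\le k$ and $I$ runs over the dyadic subintervals of $(0,1]$ of lengths $1,1/2,\dots,1/N$. Their means are the lengths $|I|$, and $M^2=k(L+1)$. Each step of Definition 1 involves $k(L+1)$ weighted counts, so the total cost is $O(nk\log n)$.

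**Definition 2.** *Apply Definition 1 with this $\phi$. Let $\nu$ be the number of retained points, and let $R_{ij}$ be the rank of $U_{ij}$ among their $j$th coordinates. The thinned empirical copula is*

$$\hat C(u)=\frac1\nu\sum_{i\text{ retained}}\ \prod_{j=1}^k\min\{1,(\nu u_j-R_{ij}+1)_+\}.$$

*If $\nu=0$ or some step is exceptional, let $\hat C$ be the independence copula. The thinned Bernstein copula is $B_m\hat C$.*

Thus $\hat C$ is the usual checkerboard copula of a subsample. Both $\hat C$ and $B_m\hat C$ have exactly uniform marginals.

### 4.1 Bias and Mean Square Error

Put

$$\delta_n=\frac{\sqrt k\,(\log n)^{3/2}}{\varepsilon n}.$$

**Theorem 2.** *Under Condition 1, for all $k\ge2$ and $0<\varepsilon\le1$:*

*i. With probability at least $1-5kn^{-4}$, the discarded fraction is at most $\varepsilon+K\delta_n\sqrt{\log n}$.*

*ii. $\|E\hat C-C\|_\infty\le Kk\delta_n$.*

*iii. For every $u$ and every additive $a$ with $V(a)<\infty$,*

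$$\|\hat C(u)-C(u)\|_2\le(1+2\varepsilon)\frac{\|1_u-a\|_C}{\sqrt n}+K\{k+V(a)\}\delta_n. \tag{3}$$

*Parts ii and iii also hold for $B_m\hat C$ when $m\ge n^2$.*

For fixed $\varepsilon$ the bias is $O\{(k\log n)^{3/2}/n\}$. The function $a$ in (3) may depend on $C$, $u$ and $n$, and the estimator does not need to know it.

### 4.2 Efficiency and Inference

**Condition 2.** *The dimension $k$ is fixed, $\varepsilon=\varepsilon_n\to0$, and $\varepsilon_n\sqrt n/(\log n)^2\to\infty$.*

An example is $\varepsilon_n=1/\log n$. The discarded fraction then tends to zero and the bias is $O\{(\log n)^{5/2}/n\}$.

For the bootstrap, draw independent uniform random signs $\xi_i$. Starting from $S_0^*=0$, let

$$w_i^*=\xi_i-\gamma\langle S_{i-1}^*,\phi(U_i)\rangle,\qquad S_i^*=S_{i-1}^*+w_i^*\phi(U_i). \tag{4}$$

Let $Y_n^*$ be the multilinear interpolation of $u\mapsto n^{-1/2}\sum_iw_i^*1_u(U_i)$ from the grid $\{0,1/N,\dots,1\}^k$.

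Let $\mathcal N$ be a seminorm on $\mathbb B$ with $\mathcal N\le\|\cdot\|_\infty$. Examples are the absolute value at a point, the $L_2$ norm and the uniform norm. For an estimator $T$ with values in $\mathbb B$ and a copula $D$, put $\mathcal R_n(T,D)=nE_D\,\mathcal N(T-D)^2$.

**Theorem 3.** *Assume Conditions 1 and 2.*

*i. For every copula $C$, $\sqrt n(\hat C-C)$ converges weakly in $\mathbb B$ to $\mathbb Z_C$. For each $u$,*

$$\sqrt n\{\hat C(u)-C(u)\}=n^{-1/2}\sum_i\tilde 1_u(U_i)+o_P(1).$$

*ii. For every copula $C$,*

$$\lim_{\tau\downarrow0}\ \limsup_n\ \sup_{\|D-C\|_\infty\le\tau}\mathcal R_n(\hat C,D)=E\,\mathcal N(\mathbb Z_C)^2 .$$

*For every $\tau>0$ and every sequence of estimators $T_n$,*

$$\liminf_n\ \sup_{\|D-C\|_\infty\le\tau}\mathcal R_n(T_n,D)\ge E\,\mathcal N(\mathbb Z_C)^2 .$$

*Moreover, with suprema over all copulas,*

$$\lim_n\sup_D\mathcal R_n(\hat C,D)=\lim_n\inf_T\sup_D\mathcal R_n(T,D)=\sup_CE\,\mathcal N(\mathbb Z_C)^2.$$

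*iii. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\mathbb B$. Then*

$$\sup_CE_C\,d_{BL}\Big(\mathrm{Law}(Y_n^*\mid U_1,\dots,U_n),\ \mathrm{Law}_C\{\sqrt n(\hat C-C)\}\Big)\to0 .$$

*All three parts also hold for $B_m\hat C$ when $m/n\to\infty$.*

**Remark.** If $m\to\infty$ at any rate, part i gives $\sqrt n(B_m\hat C-B_mC)\Rightarrow\mathbb Z_C$, because $B_m$ converges to the identity uniformly on compact subsets of $\mathbb B$. The large orders in Theorems 2 and 3 serve only to remove the deterministic error (2).

### 4.3 Lower Bounds

Let $u^\circ=(1/2,1/2,1,\dots,1)$. Estimators may be randomized.

**Theorem 4.** *Let $k\ge2$, and suppose that $n$ independent observations are available.*

*i. With given marginals, every estimator $T$ whose values are copulas satisfies*

$$\sup_C\|E_CT-C\|_\infty\ge\frac1{1200\,n}.$$

*ii. Let $b$ be an integer with $1\le b\le\sqrt n$. Let $\mathcal C_b$ be the set of copulas under which $1_{u^\circ}=a$ almost surely for some additive $a$ with $V(a)\le10b$. Every real estimator $T$ satisfies*

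$$\sup_{C\in\mathcal C_b}\|T-C(u^\circ)\|_2\ge\kappa\,\frac bn .$$

*iii. Suppose instead that the marginals are continuous but unknown. For all sufficiently large $n$, every estimator $T$ with values in $[0,1]$ satisfies*

$$\sup|ET-C(u^\circ)|\ge\frac{\kappa}{\sqrt{n\log n}},$$

*where the supremum is over all joint distributions with continuous marginals.*

By part i, exact marginals and exact unbiasedness are incompatible, and Theorem 2.ii has the best possible power of $n$. The first term of (3) is asymptotically sharp by Theorem 3.ii. It vanishes on $\mathcal C_b$, so part ii shows that the second term is sharp up to logarithms for fixed $k$ and $\varepsilon$. Part iii shows that knowledge of the marginals is essential for the small bias.

## 5 Illustrative Examples

The simulation in Sancetta (2003) uses the Kimeldorf and Sampson, or Clayton, copula $(u_1^{-\vartheta}+u_2^{-\vartheta}-1)^{-1/\vartheta}$ with $\vartheta=.6$ and Spearman's rho $.34$. Its density is unbounded at the origin and tends to zero as $u_1\to0$ with $u_2$ fixed. It therefore violates the condition of Bickel et al. (1991). Theorems 2 and 3 apply to it in every dimension.

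For an explicit calculation with the same rho, take

$$C(u)=\alpha\min(u_1,u_2)+(1-\alpha)u_1u_2,\qquad \alpha=.34 .$$

This copula is not differentiable at $u^\circ$. Let $s_j=1$ if the $j$th coordinate is at most $1/2$, and $s_j=-1$ otherwise. Then $1_{u^\circ}=(1+s_1+s_2+s_1s_2)/4$, and $s_1s_2$ has conditional mean $\alpha$ given either coordinate. Hence $\tilde 1_{u^\circ}=(s_1s_2-\alpha)/4$. The asymptotic variance of the thinned estimator is $(1-\alpha^2)/16\approx.055$. That of the empirical distribution function, which uses every observation, is $(1+\alpha)(3-\alpha)/16\approx.223$.

Finally, suppose the second coordinate is an unknown measure preserving function $g$ of the first. Every $1_u$ is then almost surely a function of the first coordinate, so $\mathbb Z_C=0$ and $\|\hat C-C\|_\infty=o_P(n^{-1/2})$. If $g$ is monotone on each of $q$ intervals that partition $[0,1]$, this function has $V(a)\le2q+1$. By (3), the root mean square error at every point is then $O(q\delta_n)$.

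## 6 Proofs

Let $\mathcal F_i$ be generated by $(X_l,w_l)_{l\le i}$, and let $E_i$ denote conditional expectation given $\mathcal F_i$. Note that $4\eta\le\varepsilon\le1$.

**Lemma 1.** *If $|\theta|\le1/(2M)$, then $E\exp\langle\theta,S_i\rangle\le\exp(|\theta|^2/\gamma)$ for $0\le i\le n$.*

**Proof.** We use induction on $i$, simultaneously for all such $\theta$. The case $i=0$ is clear.

Write $w_i=1-\lambda_i(X_i)+\zeta_i$. Given $\mathcal F_{i-1}$ and $X_i$, the variable $\zeta_i$ has mean zero and lies in an interval of length at most 2. Put $y=\langle\theta,\phi(X_i)\rangle$, so that $|y|\le1/2$, and put $\theta'=\theta-\gamma y\phi(X_i)$. Then

$$\langle\theta,S_i\rangle=\langle\theta',S_{i-1}\rangle+y-Ey+y\zeta_i,$$

and

$$|\theta'|^2\le|\theta|^2-(2-\eta)\gamma y^2\le|\theta|^2-\tfrac32\gamma y^2 .$$

By Hoeffding's lemma, the conditional mean of $e^{y\zeta_i}$ is at most $e^{y^2/2}$. Since $S_{i-1}$ is independent of $X_i$ and $|\theta'|\le|\theta|$, the induction hypothesis applies to $\theta'$ given $X_i$. Therefore

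$$Ee^{\langle\theta,S_i\rangle}\le e^{|\theta|^2/\gamma}\,e^{-Ey}\,Ee^{y-y^2}\le e^{|\theta|^2/\gamma}\,e^{-Ey}(1+Ey)\le e^{|\theta|^2/\gamma}.$$

Here we used $e^{y-y^2}\le1+y$ for $|y|\le1/2$. ■

**Proof of Theorem 1.** *Part i.* Expanding the bound of Lemma 1 at $\theta=0$ gives $ES_i=0$ and $E\langle\theta,S_i\rangle^2\le2|\theta|^2/\gamma$ for all $\theta$.

For a unit vector $e$, the variable $Y=\sqrt\gamma\langle e,S_i\rangle$ satisfies $Ee^{sY}\le e^{s^2}$ when $|s|\le1/(2\sqrt\eta)$. Hence $\Pr(|Y|>z)\le2e^{-z^2/4}$ for $0\le z\le1/\sqrt\eta$. Taking $z=\varepsilon/\sqrt\eta=\sqrt{20\log n}$ gives the tail bound, for every $S_i$.

With $\theta=\gamma\phi(x)$, the tail bound gives $\Pr(|\lambda_i(x)|>\varepsilon)\le2n^{-5}$. Since $X_i$ is independent of $S_{i-1}$, a union bound proves the claim about exceptional steps.

We also record that, for every $x$,

$$E\lambda_i(x)=0,\qquad E\lambda_i(x)^2\le2\eta,\qquad \|\lambda_i(x)\|_p\le K_p . \tag{5}$$

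The last bound follows from $Ee^{\pm\lambda_i(x)}\le e^{\eta}$.

Put $\lambda=\lambda_i(X_i)$. At an ordinary step, the conditional mean of $(w_i-1)^2$ is $\varepsilon+(1-\varepsilon)\lambda\le2\varepsilon$. At an exceptional step it is $\lambda^2$. So

$$E(w_i\mid X_i)=1,\qquad E\{(w_i-1)^2\mid X_i\}\le3\varepsilon,\qquad |w_i|\le2+|\lambda_i(X_i)| . \tag{6}$$

*A martingale representation.* Define $\Phi:\mathbb R^d\to L_2(P)$ by $\Phi\theta=\langle\theta,\phi\rangle$. Its adjoint is $\Phi^*f=P(f\phi)$. The operator $A=\gamma\Phi\Phi^*$ satisfies $0\le A\le\eta I$. Given $f$, define the nonrandom sequences

$$\theta_0=0,\qquad r_t=f-\Phi\theta_t,\qquad \theta_{t+1}=\theta_t+\gamma\Phi^*r_t .$$

Then $r_t=(I-A)^tf$, so $\|r_t\|_P\le\|f\|_P$. Let

$$\Delta_i=w_ir_{n-i}(X_i)-E_{i-1}\{w_ir_{n-i}(X_i)\}.$$

With $t=n-i$, Definition 1 gives

$$E_{i-1}\{w_ir_t(X_i)\}=Pr_t-\langle\theta_{t+1}-\theta_t,S_{i-1}\rangle$$

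and

$$w_ir_t(X_i)-Pr_t=w_if(X_i)-Pf-\langle\theta_t,S_i-S_{i-1}\rangle .$$

Hence

$$\Delta_i=w_if(X_i)-Pf-\langle\theta_{n-i},S_i\rangle+\langle\theta_{n-i+1},S_{i-1}\rangle .$$

The last two terms telescope, and $S_0=\theta_0=0$. We obtain the exact identity

$$n(\hat Pf-Pf)=\sum_{i=1}^n\Delta_i . \tag{7}$$

*Part ii.* The $\Delta_i$ are martingale differences, so $E\hat Pf=Pf$. By (6),

$$n^2\,\mathrm{var}(\hat Pf)\le(1+3\varepsilon)\sum_{t<n}\|r_t\|_P^2 .$$

For $0\le x\le1$ we have $(1-x)^t\le1/(1+tx)\le(1+x)/\{1+(t+1)x\}$. Thus

$$\sum_{t=0}^{n-1}(1-x)^{2t}\le\sum_{t=0}^{n-1}\frac{1+x}{(1+tx)\{1+(t+1)x\}}=\frac{(1+x)n}{1+nx}.$$

By the spectral theorem and the usual formula for the minimum of a ridge criterion,

$$\frac1n\sum_{t<n}\|r_t\|_P^2\le(1+\eta)\,P\{f\,(I+nA)^{-1}f\}=(1+\eta)\min_\theta\Big\{\|f-\Phi\theta\|_P^2+\frac{|\theta|^2}{n\gamma}\Big\}.$$

Since $(1+3\varepsilon)(1+\eta)\le1+4\varepsilon$, part ii follows.

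*Part iii.* The difference $\Delta_i-\{r_{n-i}(X_i)-Pr_{n-i}\}$ equals $(w_i-1)r_{n-i}(X_i)$ minus its conditional mean. By (6) and (7),

$$E\Big[\sqrt n(\hat Pf-Pf)-n^{-1/2}\sum_i\{r_{n-i}(X_i)-Pr_{n-i}\}\Big]^2\le3\varepsilon\|f\|_P^2 . \tag{8}$$

If $f=g$ and $\Phi^*g=0$, then $r_t=g$ for all $t$. This proves part iii.

*Part iv.* We have $\theta_t=\gamma\Phi^*\sum_{s<t}(I-A)^sf$, and $x\{\sum_{s<t}(1-x)^s\}^2\le t$ on $[0,1]$. Hence $|\theta_t|^2\le\gamma t\|f\|_P^2$. For $t\le n$ this gives

$$\|r_t\|_\infty\le\|f\|_\infty+\sqrt{\eta n}\,\|f\|_P . \tag{9}$$

By (5), (6) and Minkowski's inequality,

$$\|E_{i-1}\Delta_i^2\|_{p/2}\le\int\big\|2+|\lambda_i(x)|\big\|_p^2\,r_{n-i}(x)^2\,dP(x)\le K_p\|f\|_P^2 .$$

Also,

$$E|\Delta_i|^p\le K_p\,P|r_{n-i}|^p\le K_p\|f\|_P^2\big(\|f\|_\infty+\sqrt n\|f\|_P\big)^{p-2}.$$

Rosenthal's inequality for martingales (Hall and Heyde, 1980, Theorem 2.12) states that

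$$E\Big|\sum_i\Delta_i\Big|^p\le K_p\Big\{E\Big(\sum_iE_{i-1}\Delta_i^2\Big)^{p/2}+\sum_iE|\Delta_i|^p\Big\}.$$

Substituting the two bounds and dividing by $n^{p/2}$ proves part iv. ■

From now on $P=C$ and $\phi$ is the dyadic map of Section 4. Put

$$G(u)=\hat P1_u,\qquad G_j(t)=\hat P1\{u_j\le t\},\qquad W=\hat P1 .$$

**Proof of Theorem 2.** Note that $1/N\le1/n\le\sqrt{L/\gamma}/n\le K\delta_n$.

If $t\le1$ is a multiple of $1/N$, then $(0,t]$ is a disjoint union of at most $L$ of our dyadic intervals. Therefore $G_j(t)-t=\langle\theta,S_n\rangle/n$ with $|\theta|^2\le L$. By Theorem 1.i,

$$\|G_j(t)-t\|_2\le K\delta_n \tag{10}$$

at these points. This includes $W-1=G_j(1)-1$.

Let $\Omega$ be the event that no step is exceptional. By Theorem 1.i and a union bound, there is an event $\Omega'\subset\Omega$ of probability at least $1-5kn^{-4}$ on which

$$\max_j\max_{l\le N}|G_j(l/N)-l/N|\le K\delta_n\sqrt{\log n}. \tag{11}$$

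On $\Omega$ we have $\nu=nW/(1+\varepsilon)$, so part i follows.

Suppose $\Omega$ occurs and $\nu\ge1$. Then $F=G/W$ is the empirical distribution function of the retained points. If $F_j$ are its marginals, then $F(u)=\hat C(F_1(u_1),\dots,F_k(u_k))$. Moreover $|F-G|\le|W-1|$. Applying (1) to $\hat C$ gives

$$|\hat C(u)-G(u)|\le\sum_j|G_j(u_j)-u_j|+(k+1)|W-1| . \tag{12}$$

This also holds on $\Omega$ when $\nu=0$, because then $G=W=0$.

On $\Omega$ each $G_j$ is nondecreasing. So $|G_j(t)-t|$ is at most $1/N$ plus the larger of its values at the two neighbouring grid points. By (10) and (12),

$$\|\{\hat C(u)-G(u)\}1_\Omega\|_2\le Kk\delta_n .$$

Off $\Omega$, use $|\hat C-G|\le1+n^{-1}\sum_i|w_i|$. The right side has bounded fourth moment by (5) and (6). By Hölder's inequality, the contribution of $\Omega^c$ to the $L_2$ norm is at most $K\Pr(\Omega^c)^{1/4}\le K/n$. Hence

$$\|\hat C(u)-G(u)\|_2\le Kk\delta_n . \tag{13}$$

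Since $EG(u)=C(u)$, this proves part ii.

For part iii, let $a'=\sum_ja_j'$, where $a'_j(t)=a_j(\lceil Nt\rceil/N)$. Summing the squared oscillations of $a_j$ over the grid intervals gives $\|a-a'\|_C\le V(a)/\sqrt N$. On $(0,1]$,

$$a'_j=a_j(1)1_{(0,1]}+\sum_{l=1}^{N-1}\Big\{a_j\Big(\frac lN\Big)-a_j\Big(\frac{l+1}N\Big)\Big\}1_{(0,l/N]} .$$

Hence $a'=\Phi\theta$ with $|\theta|\le\sqrt L\,V(a)$. Theorem 1.ii now gives, for every $f\in L_2(C)$,

$$\|\hat Pf-Pf\|_2\le(1+2\varepsilon)\frac{\|f-a\|_C}{\sqrt n}+KV(a)\delta_n . \tag{14}$$

Taking $f=1_u$ and using (13) proves (3). The statement about $B_m\hat C$ follows from (2). ■

The lower bound in Theorem 3 needs a submodel for every direction orthogonal to $\mathcal A_C$. Simple truncation of a score would change the marginals. We repair them by the rounding step of Altschuler et al. (2017).

**Lemma 2.** *Let $C$ be any copula and let $g\in L_2(C)$ be orthogonal to $\mathcal A_C$. There are copulas $C_t$ such that, as $t\downarrow0$, the signed measure $C_t-(1+tg)C$ has total variation $o(t^2)$, and*

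$$\int\Big(\frac{dC_t^{1/2}-dC^{1/2}}t-\frac g2\,dC^{1/2}\Big)^2\to0 . \tag{15}$$

**Proof.** Orthogonality implies that $g$ has conditional mean zero given each coordinate. Let $\mu_t=(1+tg)_+C$, and put

$$e_t=\int(1+tg)_-\,dC\le t^2\int g^21\{t|g|>1\}\,dC=o(t^2).$$

The $j$th marginal of $\mu_t$ has a density $h_j\ge1$ with $\int_0^1(h_j-1)=e_t$.

The measure $\mu'_t=\mu_t/\prod_jh_j(u_j)$ has marginal densities at most one. The difference $\mu_t-\mu_t'$ is a positive measure, of mass at most

$$\sum_j\int(1-1/h_j)\,d\mu_t=ke_t .$$

For each $j$, subtract the $j$th marginal of $\mu_t'$ from Lebesgue measure. This gives $k$ positive measures with a common mass $s\le ke_t$. Add $s^{1-k}$ times their product to $\mu_t'$, or add nothing if $s=0$. The result is a copula $C_t$, and $C_t-\mu_t$ has total variation at most $2ke_t$. This proves the first claim.

It also shows that the Hellinger distance between $C_t$ and $\mu_t$ is $o(t)$. Finally, $|\sqrt{(1+x)_+}-1|\le|x|$. By dominated convergence, $\{\sqrt{(1+tg)_+}-1\}/t\to g/2$ in $L_2(C)$, and (15) follows. ■

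**Proof of Theorem 3.** Condition 2 implies $\eta\to0$, $n\gamma\to\infty$ and $\delta_n\sqrt{n\log n}\to0$.

*Step 1: tightness, uniformly in $C$.* Let $Y_n$ be the multilinear interpolation of $\sqrt n(G-C)$ from the grid. For distinct grid points $u,v$ we have $\|1_u-1_v\|_C^2\le|u-v|_1$ and $1/n\le2|u-v|_1$. Theorem 1.iv gives

$$\|Y_n(u)-Y_n(v)\|_p\le K_p|u-v|_1^{1/2}. \tag{16}$$

To extend this to all points, let $u_j^\omega=\lfloor Nu_j+\omega_j\rfloor/N$, with $\omega$ uniform on $[0,1)^k$. Then $Y_n(u)=E_\omega Y_n(u^\omega)$ and $E_\omega|u^\omega-v^\omega|_1=|u-v|_1$. Minkowski's and Jensen's inequalities now give (16) for all $u,v$.

Since $Y_n(0)=0$, the Kolmogorov–Chentsov theorem with $p>2k$ shows that the laws of $Y_n$ are tight in $\mathbb B$. It also shows that $E\|Y_n\|_\infty^p$ is bounded. Both statements are uniform in $n$ and $C$.

By (1), (11) and (12), on $\Omega'$ we have

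$$\|\sqrt n(\hat C-C)-Y_n\|_\infty\le Kk\delta_n\sqrt{n\log n}.$$

Off $\Omega'$, this distance is at most $\sqrt n+\|Y_n\|_\infty$. Therefore

$$\sup_CE\|\sqrt n(\hat C-C)-Y_n\|_\infty^2\to0 .$$

It follows that $\sqrt n(\hat C-C_n)$ is tight, with uniformly integrable squared norm, along any sequence $C_n$ of true copulas.

*Step 2: part i.* Fix $C$ and write $f=\tilde f+h$ with $h\in\mathcal A_C$. By (14), for every additive $a$ with Lipschitz components,

$$\limsup_n\sqrt n\,\|\hat Ph-Ph\|_2\le\|h-a\|_C .$$

So the left side is zero. Theorem 1.iii applies to $\tilde f$, and $P\tilde f=0$. Hence

$$\sqrt n(\hat Pf-Pf)=n^{-1/2}\sum_i\tilde f(U_i)+o_P(1).$$

Take $f=1_u$ and use (13) and Step 1. This proves part i, including the existence of a continuous version of $\mathbb Z_C$.

*Step 3: varying copulas.* Let the true copula be $C_n$, with $C_n\to C$. Let $f$ be a finite linear combination of the functions $1_u$. By (8), $\sqrt n(\hat Pf-Pf)$ differs by $o_P(1)$ from

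$$n^{-1/2}\sum_i\{r_{n-i}(U_i)-Pr_{n-i}\}. \tag{17}$$

The summands in (17) are independent and centred, with total variance at most $\|f\|_\infty^2$. By (9) they are bounded by $2(n^{-1/2}+\sqrt\eta)\|f\|_\infty$, which tends to zero. By (13) and the Lindeberg theorem, every weak limit point $\mathbb Y$ of $\sqrt n(\hat C-C_n)$ is a centred Gaussian process.

Let $a$ be additive with Lipschitz components. Then $(f-a)^2$ is bounded and continuous $C$-almost everywhere, so $\|f-a\|_{C_n}\to\|f-a\|_C$. By (14), the linear combination of values of $\mathbb Y$ that corresponds to $f$ has variance at most

$$\inf_a\|f-a\|_C^2=\|\tilde f\|_C^2 .$$

Thus the covariance of $\mathbb Y$ is dominated by that of $\mathbb Z_C$. Anderson's inequality gives $E\mathcal N(\mathbb Y)^2\le E\mathcal N(\mathbb Z_C)^2$. By uniform integrability,

$$\limsup_n\mathcal R_n(\hat C,C_n)\le E\,\mathcal N(\mathbb Z_C)^2 .$$

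The same argument works along subsequences. This proves the local upper bound in part ii. The global upper bound follows because the set of copulas is compact.

*Step 4: the lower bound.* We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose a model contains a path satisfying (15) for every $g$ in a closed subspace $H$ of $L_2(C)$. Suppose a parameter with values in $\mathbb B$ has a continuous linear derivative on $H$ along these paths. Suppose also that the image of the isonormal process on $H$ under this derivative is a tight Gaussian element $\mathbb Z$. Then the local asymptotic minimax risk for the loss $\mathcal N^2$ is at least $E\mathcal N(\mathbb Z)^2$.

Lemma 2 provides such paths for $H=\mathcal A_C^\perp$. Along them, uniformly in $u$,

$$\frac{C_t(u)-C(u)}t\to\int1_u\,g\,dC=\int\tilde 1_u\,g\,dC .$$

Hence $\mathbb Z=\mathbb Z_C$, which is tight by Step 2. This proves the local lower bound. Taking the supremum over $C$ completes part ii.

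*Step 5: the bootstrap.* The proof of Lemma 1 applies to (4), with $y-Ey+y\zeta_i$ replaced by $y\xi_i$. The final factor is then $Ee^{-y^2}\le1$. So (5) holds for $S_i^*$, and $E\{(w_i^*-\xi_i)^2\mid U_i\}\le2\eta$.

The telescoping that gave (7), with the same functions $r_t$, now gives

$$\sum_iw_i^*f(U_i)=\sum_i\big[w_i^*r_{n-i}(U_i)-E\{w_i^*r_{n-i}(U_i)\mid(U_l,\xi_l)_{l<i}\}\big].$$

Consequently, the proofs of Theorem 1.iv and (16) apply to the bootstrap, and $Y_n^*$ is uniformly tight. They also show that interpolation changes its value at any fixed point by $o_P(1)$. As in (8),

$$n^{-1/2}\sum_iw_i^*f(U_i)=n^{-1/2}\sum_i\xi_ir_{n-i}(U_i)+o_P(1), \tag{18}$$

uniformly in $C$ for bounded $f$.

The sum on the right of (18) is uncorrelated with (17). Their variances differ by $n^{-1}\sum_{t<n}(Pr_t)^2$. The constant function is a coordinate of $\phi$, so this difference is at most

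$$\frac1n\sum_{t<n}|\Phi^*r_t|^2=\frac1{n\gamma}\sum_{t<n}P\{f\,A(I-A)^{2t}f\}\le\frac{\|f\|_P^2}{n\gamma}\to0 .$$

Let $Y_n^{**}$ be a second replicate, computed with independent signs. Along any sequence $C_n$, the multivariate Lindeberg theorem shows that every weak limit point of

$$\big(\sqrt n(\hat C-C_n),\ Y_n^*,\ Y_n^{**}\big)$$

consists of three independent copies of one Gaussian process $\mathbb Y$.

Fix a convergent subsequence and a bounded Lipschitz function $\psi$ on $\mathbb B$. The variable $E\{\psi(Y_n^*)\mid U_1,\dots,U_n\}$ has mean tending to $E\psi(\mathbb Y)$. Its second moment is $E\psi(Y_n^*)\psi(Y_n^{**})$, which tends to $\{E\psi(\mathbb Y)\}^2$. So it converges in probability to $E\psi(\mathbb Y)$.

Apply this to a countable convergence determining family of functions $\psi$. The conditional law of $Y_n^*$ then converges in probability to the law of $\mathbb Y$. Since $C_n$ was arbitrary and $d_{BL}$ is bounded, part iii follows.

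Finally, if $m/n\to\infty$, then (2) gives $\sqrt n\|B_m\hat C-\hat C\|_\infty\to0$ deterministically. ■

**Proof of Theorem 4.** It is enough to treat $k=2$. For larger $k$, append independent uniform coordinates, which act only as auxiliary randomization.

*Part i.* Let $\beta$ be the maximal bias. Divide the square into nine equal cells, and let $x_{ab}\ge0$ be the mass that $T$ gives to cell $(a,b)$. Each $x_{ab}$ has bias at most $4\beta$. The marginals of $T$ are uniform, so $x_{21}+x_{31}=x_{12}+x_{13}$. In particular,

$$x_{21}\le x_{12}+x_{13}. \tag{19}$$

For a permutation $\pi$ of $\{1,2,3\}$, let $C_{\pi,s}$ be the copula that is uniform within cells and gives cell $(a,b)$ the mass

$$\tfrac13\big[(1-s)1\{b=a\}+s1\{b=\pi(a)\}\big].$$

Let $\tau$ exchange 1 and 2, let $\sigma$ be the cycle $1\to2\to3\to1$, and put $s=1/(8n)$. Write $E$ for expectation under $C_{\tau,s}$. Let $\Omega_{ab}$ be the event that cell $(a,b)$ contains no observation.

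On $\Omega_{21}$, the likelihood under $C_{\tau,s}$ is at most $(1-s)^{-n}\le2$ times the likelihood under $C_{\sigma,s}$. The latter copula gives cell $(2,1)$ no mass. Hence $E(x_{21};\Omega_{21})\le8\beta$.

Comparison with $C_{\sigma^{-1},s}$ gives $E(x_{12};\Omega_{12})\le8\beta$ in the same way. Since $Ex_{13}\le4\beta$, (19) gives $E(x_{21};\Omega_{12})\le12\beta$.

Let $\Omega_*$ be the event that both cells $(1,2)$ and $(2,1)$ are occupied. Since $Ex_{21}\ge s/3-4\beta$, we obtain

$$E(x_{21};\Omega_*)\ge s/3-24\beta .$$

On $\Omega_*$, the likelihood under $C_{\tau,4s}$ is at least $16(1-4s)^n\ge8$ times that under $C_{\tau,s}$. Therefore

$$4s/3+4\beta\ge8(s/3-24\beta).$$

This gives $\beta\ge1/(1176n)$.

*Part ii.* Put $h=1/(2b)$ and divide $[0,1]$ into $2b$ intervals of length $h$. Label those in the left half $I_1,I_3,\dots,I_{2b-1}$ from left to right. Label those in the right half $I_2,I_4,\dots,I_{2b}$ in the same way.

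Let $h/2\le y\le3h/4$. On the first axis, split $I_1$ into a left part $H_0$ of length $y$ and a remainder $H_1$, and put $H_i=I_i$ for $i\ge2$. On the second axis, split $I_{2b}$ into a right part $J_0$ of length $y$ and a remainder $J_{2b}$, and put $J_i=I_i$ for $1\le i<2b$.

Define $C_y$ by spreading uniformly

* mass $h-y$ on each $H_i\times J_i$, $1\le i\le2b$;
* mass $y$ on each $H_{i+1}\times J_i$, $1\le i<2b$;
* mass $y$ on $H_0\times J_0$.

Both marginals are uniform, and $C_y(u^\circ)=b(h-y)$.

For $i\ge0$, let $a_1=-\lfloor i/2\rfloor$ on $H_i$ and $a_2=\lfloor(i+1)/2\rfloor$ on $J_i$. Then $a_1+a_2=1_{u^\circ}$ almost surely under $C_y$. Each component is bounded by $b$ and has total variation at most $4b$. So $C_y\in\mathcal C_b$.

Compare $y=h/2$ with $y=h/2+\kappa/n$, where $\kappa\le1/8$. The three blocks that involve a split interval change by at most $K\kappa/n$ in $L_1$. Each of the remaining blocks, fewer than $4b$ in number, contributes at most $K\kappa^2/(n^2h)$ to the squared Hellinger distance. That squared distance is therefore at most

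$$K\big(\kappa/n+\kappa^2b^2/n^2\big)\le\frac1{4n}$$

for a small absolute $\kappa$, because $b^2\le n$.

The laws of the two samples are then within total variation distance $1/2$, while the two values of $C_y(u^\circ)$ differ by $\kappa b/n$. So under one of the two laws, $T$ has error at least $\kappa b/(2n)$ with probability at least $1/4$. This proves part ii.

*Part iii.* The obstruction is a kink in the functional, as in Hirano and Porter (2012). For $|x|<1$, draw a point uniformly from the antidiagonal of $[0,1]^2$ with probability $(1+x)/2$. Otherwise draw it uniformly from the antidiagonal of $[1,2]^2$. The marginals are continuous, and the copula satisfies $C(u^\circ)=(1-|x|)/2$.

Let $s_i=1$ if observation $i$ lies in the first square, and $s_i=-1$ otherwise. The likelihood ratio with respect to $x=0$ is $\prod_i(1+xs_i)$. Hence $E_xT=\sum_lc_lx^l$, where $c_l$ is the expectation at $x=0$ of $T$ times the $l$th elementary symmetric polynomial in the $s_i$. By the Cauchy–Schwarz inequality,

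$$|c_l|\le\binom nl^{1/2}\le(en/l)^{l/2}.$$

Put $q=\lceil\log_2n\rceil$ and $x_0=\frac12\sqrt{q/(en)}$. On $[-x_0,x_0]$, the terms with $l>q$ sum to at most $2^{-q}\le1/n$ in absolute value.

By Bernstein (1914), every polynomial of degree at most $q$ differs from $|x|$ by at least $\kappa x_0/q$ somewhere on $[-x_0,x_0]$. The maximal bias is therefore at least $\kappa x_0/(2q)-1/n$. For large $n$, this is at least a constant times $(n\log n)^{-1/2}$. ■

## 7 Final Remarks

For independent observations with known continuous marginals, efficient estimation of the joint distribution function needs no assumption on the copula. It is compatible with exact marginals and with a bias close to $1/n$. All of this comes from discarding a vanishing fraction of the sample before applying a standard estimator.

Some questions remain open. In fixed dimension, the least worst-case bias of a copula-valued estimator lies between the orders $1/n$ and $(\log n)^{3/2}/n$, and we have not closed this gap. Nor have we shown that the factor $k^{3/2}$ is optimal. The constant in $\eta$ was chosen for the proofs, and no claim is made about performance at moderate sample sizes. Finally, the results concern the distribution function and not its density, and the exact identity (7) uses independence. An extension to time series would need a further argument.
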